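# On the almost sure convergence of Stochastic Mirror Descent (MD) for null-coherent saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks whether Mirror Descent (MD) with unbiased stochastic gradients can converge on null-coherent saddle point problems, such as bilinear games. The expected Bregman distance to the solution is known to be non-decreasing there [1, 2], which suggests that it cannot. We show that it can, with noise that knows nothing about the solution. It suffices to multiply the two players' gradients by $1+s$ and $1-s$, in an order decided at each iteration by a fresh fair coin.

For bilinear games with step-size $\gamma$ and smallest nonzero singular value $\lambda$, we find the sharp small-step threshold $\gamma\lambda s^3=2$. Above it the iterates converge almost surely, and below it they diverge. The mean square error blows up on both sides. The same oracle gives global almost sure convergence for constrained convex-concave problems with a nondegenerate interior solution, and for multiplicative weights in $2\times2$ games with such a solution. A second unbiased oracle, of arbitrarily small variance, handles every coherent problem. With square-summable step-sizes and a steep mirror map, convergence with high probability remains possible on null-coherent problems, but almost sure convergence does not.

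## 1 Introduction

Ma, Aeron and Mansour [1] re-examined the sense in which MD and Optimistic Mirror Descent (OMD) converge on the coherent problems of Mertikopoulos et al. [2]. For MD on null-coherent problems, their conclusion is that the expected distance to a solution does not decrease. This excludes convergence in mean. It leaves open the two modes of convergence that [1] takes care to separate, and so we ask:

> *Can MD with unbiased gradients converge on a null-coherent problem almost surely, or at least with high probability?*

The existing evidence is negative. Multiplicative weights moves to the boundary in zero-sum games, both with exact gradients [3] and with sampled actions [4], and noisy replicator dynamics behaves similarly [5]. Positive last-iterate results modify the method, for instance by extrapolation [2, 6], regularization [7] or coordinated step-size schedules [8]. We keep the method and choose the noise.

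Consider the saddle point (SP) problem
$$\min_{x_1\in\mathcal X_1}\max_{x_2\in\mathcal X_2}f(x_1,x_2),$$
where $f$ is continuously differentiable and each $\mathcal X_i\subset\mathbb R^{d_i}$ is compact and convex with nonempty interior. Only Theorem 1 is unconstrained. Norms are Euclidean. Put
$$\mathcal X=\mathcal X_1\times\mathcal X_2\subset\mathbb R^d,\qquad g=(g_1,g_2)=(\nabla_{x_1}f,-\nabla_{x_2}f).$$
Fix a $K$-strongly convex function $h(x)=h_1(x_1)+h_2(x_2)$. Its Bregman divergence and prox-mapping are
$$D(x',x)=h(x')-h(x)-\langle\nabla h(x),x'-x\rangle,\qquad P_x(y)=\arg\min_{x'\in\mathcal X}\{\langle y,x-x'\rangle+D(x',x)\}.$$
We allow two kinds of $h$.

- It is **smooth** if it is $C^2$ near $\mathcal X$. Then $\nabla h$ is Lipschitz, as assumed in [1].
- It is **steep** if it is continuous on $\mathcal X$, is $C^2$ in the interior, and $\nabla h$ maps the interior onto $\mathbb R^d$. The entropy on a simplex, in affine coordinates, is the main example. We then start in the interior.

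### 1.1 Variational Inequalities and Coherence

A point $p\in\mathcal X$ satisfies the Minty Variational Inequality (MVI) if $\langle g(x),x-p\rangle\ge0$ for all $x\in\mathcal X$.

**Definition 1** ([1, 2]). (SP) is **coherent** if:

1. every $x^*\in\mathcal X$ with $\langle g(x^*),x-x^*\rangle\geq0$ for all $x\in\mathcal X$ is a saddle point;
2. some saddle point $p$ satisfies (MVI);
3. for some $\epsilon_0>0$, every saddle point $x^*$ has $\langle g(x),x-x^*\rangle\ge0$ whenever $D(x^*,x)\le\epsilon_0$.

It is **strictly coherent** if the inequality for $p$ is strict off the saddle points, and **null-coherent** if it is an equality everywhere.

Convex-concave problems are coherent, and bilinear problems with an interior saddle point are null-coherent. We call $p$ **regular** if it is an interior point, $f$ is $C^2$ near $\mathcal X$, and $\nabla^2f(p)$ is invertible. A unique and fully mixed equilibrium of a matrix game is regular.

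### 1.2 Mirror Descent and the Coin Oracle

**Mirror Descent (MD).** From a deterministic point $X_1$, the algorithm iterates $X_{n+1}=P_{X_n}(-\gamma_n\hat g_n)$. With $\mathcal F_n$ the history before the $n$-th query, the oracle satisfies
$$\mathbb E[\hat g_n\mid\mathcal F_n]=g(X_n),\qquad \mathbb E[\|\hat g_n-g(X_n)\|^2\mid\mathcal F_n]\le\tau^2.\tag{1}$$
The optimality condition of the prox step and the three-point identity give
$$\nabla h(X_{n+1})=\nabla h(X_n)-\gamma_n\hat g_n-\nu_n,\tag{2}$$
$$D(p,X_{n+1})=D(p,X_n)+D(X_n,X_{n+1})-\langle\gamma_n\hat g_n+\nu_n,\,X_n-p\rangle,\tag{3}$$
where $\nu_n$ lies in the normal cone of $\mathcal X$ at $X_{n+1}$. If $h$ is steep, or there are no constraints, then $\nu_n=0$. For a null-coherent problem, (3) then shows that $\mathbb E[D(p,X_n)]$ is non-decreasing. This is [1, Theorem 2(b)].

**The coin oracle.** Let $\zeta_1,\zeta_2,\dots$ be independent uniform signs and let $s\ge0$. Define
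$$\hat g_n=g(X_n)+s\zeta_n\nabla f(X_n)=\big((1+s\zeta_n)g_1(X_n),\ (1-s\zeta_n)g_2(X_n)\big).\tag{4}$$
This oracle is unbiased, uses one gradient evaluation, and has no memory. On a compact domain it is bounded, so (1) holds.

## 2 Main Results

We say that $X_n\to x^*$ *geometrically* if $\limsup_n n^{-1}\log\|X_n-x^*\|<0$.

First, for **bilinear problems**, the closest earlier work is by Shugart and Altschuler [8]. They showed that gradient descent-ascent converges on unconstrained bilinear and smooth convex-concave problems if the players use unequal and sometimes negative step-sizes. The idea of opposite signs in (4) is theirs. Their steps come in designed pairs whose leading effects cancel, so they are not conditionally unbiased gradient steps. With independent signs that cancellation is lost and the mean square error grows exponentially. Typical trajectories can converge nonetheless.

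**Theorem 1.** *Let $f=x_1^\top Ax_2$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$ with $A\neq0$, and let $h=\frac12\|\cdot\|^2$. Let $\lambda$ and $L$ be the smallest and largest nonzero singular values of $A$, and let $x^*$ be the saddle point nearest to $X_1$. Run MD with constant step-size $\gamma$ and the oracle (4). For every $\beta\in(0,1)$ there is $c>0$, depending only on $\beta$, such that the following holds whenever $\gamma L(1+s)\le c$.*

*(a) If $\gamma\lambda s^3\ge2+\beta$, then for every $X_1$, almost surely $X_n\to x^*$ geometrically.*

*(b) If $\gamma\lambda s^3\le2-\beta$, then for every $X_1$ outside a proper subspace, almost surely $\|X_n\|\to\infty$.*

*In both cases $\mathbb E\|X_n-x^*\|^2\to\infty$ unless $X_1=x^*$.*

**Remark 1.** That multiplicative noise can stabilize trajectories while their moments grow is classical [9, 10]. A related effect occurs for random step-sizes in convex minimization [11]. The standard stabilizing noise is proportional to $x-x^*$, which an algorithm does not know. The noise in (4) is computable, and it can be weak: over $1/\gamma$ iterations its accumulated relative variance is of order $\gamma s^2$, which is of order $\gamma^{1/3}$ at the threshold.

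Next, for **constrained problems and general mirror maps**, the guarantees for MD in [1, 2] require strict coherence. With the coin oracle, regularity of the solution can take its place.

**Theorem 2.** *Let (SP) be coherent with $p$ regular. Run MD with constant step-size $\gamma$ and the oracle (4), where $s=s(\gamma)$ satisfies*
$$\gamma s^3\to\infty\quad\text{and}\quad\gamma s^2\to0\qquad\text{as }\gamma\to0\tag{5}$$
*(for example $s=\gamma^{-2/5}$). The following hold for all sufficiently small $\gamma$.*

*(a) For every $\delta\in(0,1)$ there is a neighborhood of $p$ from which $X_n\to p$ geometrically with probability at least $1-\delta$.*

*(b) If $f$ is convex-concave and $h$ is smooth, then from every $X_1\in\mathcal X$, almost surely $X_n\to p$ geometrically.*

*(c) If (SP) is a $2\times2$ matrix game and $h$ is the entropy, then from every fully mixed $X_1$, almost surely $X_n\to p$ geometrically.*

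**Remark 2.** Part (c) answers our question in its strictest form. The problem is null-coherent, the domain is compact, the oracle is bounded and unbiased, and $\mathbb E[D(p,X_n)]$ is non-decreasing. Yet $D(p,X_n)\to0$ almost surely. In part (b), $D$ is bounded, so $\mathbb E[D(p,X_n)]\to0$ as well. Hence [1, Theorem 2(b)] needs the proviso $\nu_n=0$, which its proof uses implicitly.

For **arbitrary coherent problems**, whose solutions may be degenerate or on the boundary, convergence is proved in [1, 2] only for OMD. A second gradient evaluation lets MD inherit that result, because the optimistic correction is square-summable and can be made unbiased by a rare compensating move. Given $\tau>0$, put $Y_n=P_{X_n}(-\gamma g(X_n))$ and $v_n=g(Y_n)-g(X_n)$, and define
$$\hat g_n=\begin{cases}g(Y_n)&\text{with probability }\tau^2/(\tau^2+\|v_n\|^2),\\ g(X_n)-\tau^2v_n/\|v_n\|^2&\text{otherwise.}\end{cases}\tag{6}$$

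**Theorem 3.** *Let (SP) be coherent, $g$ be $L_g$-Lipschitz and $h$ be smooth. For every $\tau>0$ the oracle (6) satisfies (1). With this oracle and any constant step-size $0<\gamma<K/L_g$, MD converges almost surely to a saddle point from every $X_1$.*

Finally, for **square-summable step-sizes**, [1] replaced an almost sure claim by a high-probability one because of a gap in a proof. On null-coherent problems the two modes really do differ.

**Theorem 4.** *Let (SP) be null-coherent with $p$ interior, and let $h$ be steep.*

*(a) Suppose $X_1\ne p$ and $\Gamma:=\tau^2\operatorname{diam}(\mathcal X)^2\sum_n\gamma_n^2<\infty$. For every oracle satisfying (1),*
$$\mathbb P(X_n\to p)\le\frac{\Gamma}{\Gamma+D(p,X_1)^2}<1.$$

*(b) Suppose $p$ is regular and $\gamma_n=\gamma/n$ with $\gamma$ sufficiently small. For every $\tau>0$, there is an oracle of the form (4), with $s$ depending on $n$ and $\|\nabla f(X_n)\|$, that satisfies (1) and for which $\mathbb P(X_n\to p)\to1$ as $X_1\to p$.*

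**Remark 3.** The trade-off described in [1, Remark 2] is reversed here. For strictly coherent problems, confidence $1-\delta$ is obtained there by making $\sum\gamma_n^2$ of order at most $\delta$. For null-coherent problems, part (a) forces it to be of order at least $1/\delta$.

## 3 Conclusions and Future Work

A non-decreasing expected distance does not prevent MD from converging. On null-coherent problems with a steep mirror map, convergence in mean is impossible, almost sure convergence is possible but requires $\sum\gamma_n^2=\infty$, and convergence with high probability is possible even with square-summable steps.

Our oracles add designed noise to exact gradients, and we do not claim that they outperform OMD in practice. Two questions remain open. We do not know whether Theorem 2(c) extends to larger matrix games. There Lemmas 3 and 4 below give only convergence with positive probability from each fixed start, for small $\gamma$. We also do not know whether Theorem 2(b) extends to all coherent problems with a regular solution.

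## 4 Appendix

### 4.1 Proof of Theorem 1

The problem will reduce to the complex recursion
$$z_{n+1}=(1+i\epsilon)(z_n+t\zeta_n\bar z_n),\qquad t=\frac{\epsilon s}{\sqrt{1+\epsilon^2}}<1,\qquad z_1\neq0,\tag{7}$$
with $\epsilon>0$. Put $\theta=\arctan\epsilon$. The phase $w_n=\bar z_n/z_n$ is a Markov chain on the unit circle:
$$w_{n+1}=e^{-2i\theta}\,\frac{w_n+t\zeta_n}{1+t\zeta_nw_n}.$$
For a stationary law $\pi$ of this chain, define
$$\Lambda(\pi)=\int\ell\,d\pi,\qquad \ell(w)=\tfrac12\log(1+\epsilon^2)+\tfrac12\log|1-t^2w^2|.$$
We begin with a standard fact [12].

**Lemma 1.** *Almost surely, every limit point of $n^{-1}\log|z_n|$ equals $\Lambda(\pi)$ for some stationary $\pi$.*

*Proof.* Apply the strong law for bounded martingale differences to $u(w_{n+1})-\mathbb E[u(w_{n+1})\mid w_n]$, for $u$ in a countable dense set of continuous functions. The transition maps are continuous, so almost surely every weak limit of the empirical measures of $(w_n)$ is stationary. The increments $\log|z_{n+1}/z_n|$ are bounded and have conditional mean $\ell(w_n)$. One more application of the strong law finishes the proof. ∎

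Next we determine the sign of $\Lambda$. We expand in moments of the phase, as in the weak-disorder analysis of random operators [13]. Up to a scalar factor, the diffusion limit of (7) is the random-mass Dirac model, whose Lyapunov exponent is known (see [14]). The threshold comes from the competition between a third-order term of that exponent and the discretization error, so we work directly in discrete time.

**Lemma 2.** *For every $\beta\in(0,1)$ there is $c>0$ such that, if $\epsilon(1+s)\le c$, every stationary $\pi$ has $\Lambda(\pi)<0$ when $\epsilon s^3\ge2+\beta$, and $\Lambda(\pi)>0$ when $\epsilon s^3\le2-\beta$.*

*Proof.* Let $m_k=\int w^{2k}d\pi$, so that $m_0=1$ and $|m_k|\le1$. Then
$$\Lambda(\pi)=\tfrac12\log(1+\epsilon^2)-\tfrac12t^2\operatorname{Re}m_1+O(t^4).\tag{8}$$
For $|w|=1$, expand $w^{2k}\exp\{2k\log(1+t\zeta/w)-2k\log(1+t\zeta w)\}$ in $t$. The odd powers average out, and we obtain
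$$\mathbb E\Big(\frac{w+t\zeta}{1+t\zeta w}\Big)^{2k}=w^{2k}+kt^2\big[(2k-1)w^{2k-2}-4kw^{2k}+(2k+1)w^{2k+2}\big]+O_k(t^4).$$
Stationarity therefore gives, for $k\ge1$,
$$(e^{4ik\theta}-1)m_k=kt^2\big[(2k-1)m_{k-1}-4km_k+(2k+1)m_{k+1}\big]+O_k(t^4).\tag{9}$$

If the lemma is false, there is a sequence of counterexamples $(\epsilon,s,\pi)$ with $\epsilon(1+s)\to0$. Put $\kappa=t^2/\epsilon=\epsilon s^2/(1+\epsilon^2)$. Passing to a subsequence, we may assume that every $m_k$ converges and that $\kappa\to\kappa_\infty\in[0,\infty]$.

**Case 1: $\kappa_\infty=0$.** We have $e^{4ik\theta}-1=4ik\epsilon+O_k(\epsilon^2)$, so (9) gives $m_1,m_2,m_3=O(\kappa)$. Inserting this in (9) with $k=2$ gives $m_2=O(\kappa^2)$. The equation for $k=1$ becomes
$$4im_1=\kappa(1-4m_1)+O(\kappa^3+\epsilon\kappa).$$
Hence $m_1=\kappa/(4\kappa+4i)+O(\kappa^3+\epsilon\kappa)$, and $\operatorname{Re}m_1=\kappa^2/4+O(\kappa^3+\epsilon\kappa)$. By (8),
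$$\Lambda(\pi)=\frac{\epsilon^2}2-\frac{\epsilon\kappa^3}8+O(\epsilon^4+\epsilon\kappa^4+\epsilon^2\kappa^2)=\frac{\epsilon^2}{8}\Big[4+o(1)-(1+o(1))(\epsilon s^3)^2\Big].$$
This eventually has the asserted sign, a contradiction.

**Case 2: $\kappa_\infty>0$.** Here $s\to\infty$ and $\epsilon s^3\to\infty$, so we must show that $\Lambda(\pi)<0$ eventually. Let $m_k$ now denote the limiting moments, and put $\omega=4/\kappa_\infty\in[0,\infty)$. Dividing (9) by $kt^2$ and passing to the limit,
$$(4k+i\omega)m_k=(2k-1)m_{k-1}+(2k+1)m_{k+1}.$$
Thus $4k|m_k|\le(2k-1)|m_{k-1}|+(2k+1)|m_{k+1}|$. This says that
$$d_k=(2k+1)(|m_{k+1}|-|m_k|)$$
is non-decreasing in $k$. If $d_1>0$, then $|m_k|\to\infty$ because $\sum_k(2k+1)^{-1}$ diverges. Therefore $|m_2|\le|m_1|$.

The equation for $k=1$ reads $(4+i\omega)m_1=1+3m_2$, so $m_1\ne0$. Multiplying it by $\bar m_1$ and taking real parts,
$$\operatorname{Re}m_1=4|m_1|^2-3\operatorname{Re}(m_2\bar m_1)\ge|m_1|^2>0.$$
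Since $\epsilon^2/t^2=\epsilon/\kappa\to0$, (8) gives $\Lambda(\pi)/t^2\to-\frac12\operatorname{Re}m_1<0$. This is again a contradiction. ∎

*Proof of Theorem 1.* In singular vector coordinates, the components in $\ker A^\top\times\ker A$ never move, and they form $x^*$. The other coordinates split into pairs $(a,b)$, one for each nonzero singular value $\lambda_j$. With $\epsilon=\gamma\lambda_j$, such a pair evolves by
$$a'=a-\epsilon(1+s\zeta)b,\qquad b'=b+\epsilon(1-s\zeta)a.$$
For $z=a+ib$ this reads $z'=(1+i\epsilon)z-i\epsilon s\zeta\bar z$. A fixed rotation of the $z$-plane changes only the phase of the coefficient of $\bar z$, and turns this into (7).

The stationary laws form a compact set, so $\Lambda$ attains its extrema on them. In case (a), Lemmas 1 and 2 show that every pair decays geometrically. In case (b), they show that a pair with $\lambda_j=\lambda$ grows geometrically unless it starts at zero. Finally, $\mathbb E[|z'|^2\mid z]=(1+\epsilon^2+\epsilon^2s^2)|z|^2$, which gives the last claim. ∎

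### 4.2 Proof of Theorem 2

Put $\eta=\gamma s$. By (5), as $\gamma\to0$,
$$\eta\to0,\qquad \gamma=o(\eta),\qquad\eta^2=o(\gamma).\tag{10}$$
Let $\Phi_\pm$ be the MD map when the coin shows $\pm1$. The proof has three steps:

**(i)** the iterates are captured near $p$ with high probability;

**(ii)** a finite sign pattern brings them near $p$;

**(iii)** in part (c), they cannot escape to the boundary.

Step **(i)** is part (a) of the theorem.

**Lemma 3.** *For each sufficiently small $\gamma$ there are $r,q>0$ such that $X_n\to p$ geometrically with probability at least $1-(\|X_1-p\|/r)^q$.*

*Proof.* The algorithm and (MVI) are preserved by affine changes of each player's coordinates. We may therefore assume $p=0$ and $\nabla^2h(0)=I$.

Let $\Sigma=\operatorname{diag}(I,-I)$, and let $J=\Sigma\nabla^2f(0)$ be the Jacobian of $g$ at $0$. Write $J=S+W$ with $S$ symmetric and $W$ skew. Then $S$ is block diagonal and $W$ is block off-diagonal, so $\Sigma S=S\Sigma$ and $\Sigma W=-W\Sigma$. Since $0$ is interior, (MVI) gives $g(0)=0$ and $S\succeq0$. Near $0$ we have $\nu_n=0$ in (2). The maps $\Phi_\zeta$ thus fix $0$ and are $C^1$ there, with derivatives
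$$M_\zeta=I-\gamma(I+s\zeta\Sigma)J.$$

The subspace $E=\bigcap_{k\ge0}\ker(SW^k)$ is invariant under $S$, $W$ and $\Sigma$. Each of these matrices is symmetric or skew, so $E^\perp$ is invariant too. We treat the two subspaces separately.

On $E$, the map $J=W$ is invertible and skew, and it anticommutes with $\Sigma$. It is therefore the field of a bilinear problem with an invertible matrix, and Theorem 1(a) applies for small $\gamma$.

On $E^\perp$, every eigenvalue $\sigma$ of $J$ has positive real part. Indeed, $Jz=\sigma z$ gives $\operatorname{Re}\sigma\,\|z\|^2=z^*Sz\ge0$. Equality forces $Sz=0$ and $Wz=\sigma z$, which puts $z$ in the complexification of $E$. Hence there is $Q\succ0$ on $E^\perp$ with $J^\top Q+QJ=I$, and
$$\mathbb E[M_\zeta^\top QM_\zeta]=Q-\gamma I+O(\gamma^2+\eta^2)\preceq(1-c\gamma)Q$$
for some $c>0$ and all small $\gamma$. By Markov's inequality and the Borel–Cantelli lemma, the linear iteration on $E^\perp$ decays geometrically almost surely.

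So $\Pi_n=M_{\zeta_n}\cdots M_{\zeta_1}$ satisfies $\limsup n^{-1}\log\|\Pi_n\|<0$ almost surely. These quantities are bounded above, so Fatou's lemma gives $N$ with $\mathbb E\log\|\Pi_N\|<0$. As $\Pi_N$ takes finitely many values, there are $q,\iota>0$ with
$$\rho:=\mathbb E(\|\Pi_N\|+\iota)^q<1.$$
Choose $r$ so that, for all $\|x\|\le r$ and all signs,
$$\|\Phi_{\zeta_N}\circ\cdots\circ\Phi_{\zeta_1}(x)\|\le(\|\Pi_N\|+\iota)\|x\|,$$
and the intermediate iterates are $O(\|x\|)$. Then $\rho^{-k}\|X_{1+kN}\|^q$, stopped when $\|X_{1+kN}\|$ first exceeds $r$, is a nonnegative supermartingale. By the maximal inequality, it stays below $r^q$ with probability at least $1-(\|X_1\|/r)^q$. On that event it is never stopped, and $X_n\to0$ geometrically. ∎

For step **(ii)** we use alternating signs. This adapts the two-step cancellation of [8] to constraints and general $h$.

Let $\mathcal K=\mathcal X$ if $h$ is smooth. If $h$ is steep, fix $R>0$ and let $\mathcal K=\{x:D(p,x)\le R\}$. The latter is a compact subset of the interior, because $D(p,x)=h(p)+h^*(y)-\langle y,p\rangle$ is coercive in $y=\nabla h(x)$. Here $h^*$ is the convex conjugate.

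**Lemma 4.** *If $f$ is convex-concave, there is $c>0$ such that for all sufficiently small $\gamma$,*
$$D\big(p,\Phi_-(\Phi_+(x))\big)\le(1-c\eta^2)D(p,x)\qquad\text{for all }x\in\mathcal K.$$

*Proof.* Define
$$\mu(x)=\langle g(x),x-p\rangle\ge0,\qquad \phi(x)=\langle\nabla f(x),x-p\rangle,\qquad e(x)=\nabla^2f(x)(x-p)-\nabla f(x).$$
Then $\nabla\phi=2\nabla f+e$, and $e(x)=o(\|x-p\|)$ as $x\to p$.

We first show that $\mu(x)=0$ implies $e(x)=0$. Let $v=x-p$. The function $t\mapsto\langle g(p+tv),v\rangle$ is non-decreasing and vanishes at $0$ and $1$, so it vanishes on $[0,1]$. Take $y=p+tv$ with $0<t<1$. The Jacobian $g'(y)$ has positive semidefinite symmetric part and $\langle g'(y)v,v\rangle=0$, so $g'(y)^\top v=-g'(y)v$. Moreover, $y$ is an interior minimizer of $\mu$. Thus
$$0=\nabla\mu(y)=g(y)-g'(y)(y-p)=-\Sigma e(y).$$
Letting $t\to1$ proves the claim.

Now let $x'=\Phi_+(x)$ and $x''=\Phi_-(x')$, with normal vectors $\nu,\nu'$ as in (2). Write $r=\|x-p\|$ and $H=\nabla^2h(x)$. All estimates below are uniform on $\mathcal K$ as $\gamma\to0$. Applying (3) twice and discarding the term $-\gamma\mu(x')\le0$,
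$$D(p,x'')-D(p,x)\le D(x,x')+D(x',x'')-\gamma\mu(x)+\eta\big(\phi(x')-\phi(x)\big)-\langle\nu,x-p\rangle-\langle\nu',x'-p\rangle.$$
Strong convexity and $\|g(x)\|=O(r)$ show that $x'-x$ and $x''-x'$ are $O(\eta r)$. By (2), so are $\nu$ and $\nu'$. From (2) and (10),
$$x'-x=-\eta H^{-1}\nabla f(x)+o(\eta r)+O(\|\nu\|),\qquad x''-x'=\eta H^{-1}\nabla f(x)+o(\eta r)+O(\|\nu'\|).$$
With $G=\langle\nabla f(x),H^{-1}\nabla f(x)\rangle$, it follows that
$$D(x,x')+D(x',x'')=\eta^2G+o(\eta^2r^2)+O\big(\eta\|\nu\|+\eta\|\nu'\|\big).$$
Since $\nabla\phi$ varies by $o(r)$ on the segment $[x,x']$, we also have
$$\eta\big(\phi(x')-\phi(x)\big)=-2\eta^2G+O\big(\eta^2r\|e(x)\|\big)+o(\eta^2r^2)+O(\eta\|\nu\|).$$

Some ball of radius $2c_0$ around $p$ lies in $\mathcal X$, so $\langle\nu,x'-p\rangle\ge2c_0\|\nu\|$. Hence $\langle\nu,x-p\rangle\ge c_0\|\nu\|$ for small $\gamma$, and likewise $\langle\nu',x'-p\rangle\ge c_0\|\nu'\|$. These two terms absorb all errors involving $\nu$ and $\nu'$. For some constant $C$ we are left with
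$$D(p,x'')-D(p,x)\le-\gamma\mu(x)-\eta^2G+C\eta^2r\|e(x)\|+o(\eta^2r^2).\tag{11}$$

Every zero of $\nabla f$ is a saddle point, the saddle points form a convex set, and $p$ is isolated among them. So $p$ is the only zero, and regularity gives $G\ge3c_1r^2$ on $\mathcal K$ for some $c_1>0$. Let
$$\mathcal B=\{x\in\mathcal K\setminus\{p\}:C\|e(x)\|\ge c_1r\}.$$
Off $\mathcal B$, the right side of (11) is at most $-c_1\eta^2r^2$ for small $\gamma$. The set $\mathcal B$ is compact because $e=o(r)$ near $p$, and $\mu>0$ on it by the claim. Since $\eta^2=o(\gamma)$, the same bound holds on $\mathcal B$. The lemma follows from $D(p,x)=O(r^2)$. ∎

For step **(iii)**, we show that the fluctuations of $D(p,X_n)$ outweigh its upward drift near the boundary.

**Lemma 5.** *In the setting of part (c), there is $R$ such that for all sufficiently small $\gamma$ and every $X_1$, almost surely $D(p,X_n)\le R$ infinitely often.*

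*Proof.* Identify each simplex with $[-1,1]$. After rescaling $\gamma$, dropping a constant and possibly reflecting $x_1$, we have $f=\xi_1\xi_2$ with $\xi_i=x_i-p_i$. We work in the dual variables $y_i=\operatorname{artanh}x_i$, and all derivatives below are taken in $y$. Then $D(p,x)=F:=F_1(y_1)+F_2(y_2)$, where
$$F_i\ge0,\qquad F_i'=\xi_i,\qquad F_i''=\operatorname{sech}^2y_i.$$
One step of MD is
$$\Delta y=\big(-(\gamma+\eta\zeta)\xi_2,\ (\gamma-\eta\zeta)\xi_1\big),\qquad\mathbb E\Delta y=\gamma b,\qquad b=(-\xi_2,\xi_1).$$
Put
$$\alpha_1=\xi_2^2F_1'',\qquad\alpha_2=\xi_1^2F_2'',\qquad\alpha=\alpha_1+\alpha_2,\qquad\psi=\alpha_1F_1+\alpha_2F_2.$$

There are constants $c_2,C>0$ such that, for large $F$,
$$F_1''+F_2''\le C(\alpha+1/F),\qquad f^2+\alpha\ge c_2,\qquad\psi\le C\sqrt\alpha.\tag{12}$$
Indeed, one coordinate, say $|y_2|$, is at least a constant times $F$. Then $|\xi_2|$ is bounded below and $F_2''=O(1/F)$, which gives the first bound. The second follows from $f^2+\alpha\ge\xi_2^2(\xi_1^2+1-x_1^2)$ and $|p_1|<1$. The third holds because $F_i\sqrt{F_i''}$ is bounded.

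Define a bounded corrector $\chi$ and a modified distance $V$ by
$$\chi=f\,\frac{F_2-F_1}{F},\qquad V=F+\frac{3\eta^2}{4\gamma}\chi.$$
The derivatives of $F$, $f$ and $F_2-F_1$ along $b$ are $0$, $\alpha_2-\alpha_1$ and $2f$. Therefore
$$\langle b,\nabla\chi\rangle=-\alpha+\frac{2(f^2+\psi)}F.$$
The first two derivatives of $f$ are $O(F_1''+F_2'')$, and those of $(F_2-F_1)/F$ are $O(1/F)$. During one step, $F$ and $F_i''$ change by factors $1+O(\eta)$. By (12), we have $\nabla\chi=O(1)$ and $\nabla^2\chi=O(\alpha+1/F)$ along the step.

Below, $o(1)$ refers to $\gamma\to0$ and is uniform for large $F$. Taylor's formula and (10) give $\mathbb E\Delta F=(\frac12+o(1))\eta^2\alpha$, and then
$$\mathbb E\Delta V=\eta^2\Big[-\big(\tfrac14+o(1)\big)\alpha+\frac{3(f^2+\psi)+o(1)}{2F}\Big],\qquad\Delta V=-2\eta\zeta f+o(\eta).$$
Using $\log(1+u)=u-u^2/2+O(|u|^3)$ and $V=(1+o(1))F$,
$$\frac{VF}{\eta^2}\,\mathbb E\Delta\log V\le-\frac{\alpha F}5+\frac32\psi-\frac12f^2+o(1).$$
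By (12), $\frac32\psi\le c_2/4+C'\alpha$ for a constant $C'$, and $f^2\ge c_2-\alpha$. So there is $R$, independent of $\gamma$, such that the right side is at most $-c_2/8$ whenever $F>R$ and $\gamma$ is small.

Until $F\le R$, the process $\log V$ is therefore a nonnegative supermartingale with expected decrements at least $c_2\eta^2/(8VF)$. On the event that $F>R$ forever, it follows that almost surely $V$ stays bounded and $\sum_n(VF)^{-1}<\infty$. These conclusions are incompatible. Hence $\{F\le R\}$ is reached almost surely from every point, and by the Markov property it is visited infinitely often. ∎

*Proof of Theorem 2.* Part (a) is Lemma 3. For (b) take $\mathcal K=\mathcal X$, and for (c) take $\mathcal K=\{D(p,\cdot)\le R\}$ with $R$ from Lemma 5. In both cases $\mathcal K$ is almost surely visited infinitely often.

Fix a small $\gamma$, and let $\mathcal S$ be the event that $X_n\to p$ geometrically. By Lemma 3, $\mathcal S$ has probability at least $1/2$ from every point of some neighborhood of $p$. By Lemma 4, there is $k$ such that $k$ repetitions of the signs $(+,-)$ take every point of $\mathcal K$ into that neighborhood. Thus $\mathbb P(\mathcal S\mid\mathcal F_n)\ge4^{-k}/2$ whenever $X_n\in\mathcal K$. By Lévy's zero-one law, $\mathbb P(\mathcal S\mid\mathcal F_n)\to\mathbf 1_{\mathcal S}$ almost surely. Hence $\mathbb P(\mathcal S)=1$. ∎

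### 4.3 Proof of Theorem 3

We use the following result on OMD with exact gradients.

**Lemma 6** ([1, Lemma 1 and Theorem 1]). *Under the hypotheses of Theorem 3, the iteration $Y_n=P_{X_n}(-\gamma g(X_n))$, $X_{n+1}=P_{X_n}(-\gamma g(Y_n))$ converges to a saddle point and satisfies*
$$D(p,X_{n+1})\le D(p,X_n)-\frac{K^2-\gamma^2L_g^2}{2K}\|Y_n-X_n\|^2.$$

*Proof of Theorem 3.* If $v_n=0$ there is no noise. Otherwise $\hat g_n-g(X_n)$ equals $v_n$ or $-\tau^2v_n/\|v_n\|^2$, with probabilities in the ratio $\tau^2:\|v_n\|^2$. Its mean is $0$ and its second moment is $\tau^2$, so (1) holds.

As long as the first branch of (6) is chosen, MD follows the OMD trajectory. Along that trajectory, Lemma 6 gives
$$\sum_n\|v_n\|^2\le B:=\frac{2KL_g^2}{K^2-\gamma^2L_g^2}\max_{x\in\mathcal X}D(p,x).$$
From any point, the first branch is therefore chosen forever with probability
$$\prod_n\big(1+\|v_n\|^2/\tau^2\big)^{-1}\ge e^{-B/\tau^2}.$$
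So the conditional probability, given $\mathcal F_n$, of convergence to a saddle point is always at least $e^{-B/\tau^2}$. By Lévy's zero-one law, convergence is almost sure. ∎

### 4.4 Proof of Theorem 4

*Proof.* (a) The martingale
$$Z_n=\sum_{k<n}\gamma_k\langle\hat g_k-g(X_k),X_k-p\rangle$$
converges almost surely and in $L^2$. Its limit $Z$ has mean $0$ and variance at most $\Gamma$. By (3) and null-coherence, $D(p,X_n)\ge D(p,X_1)-Z_n$. Since $p$ is interior, $X_n\to p$ implies $D(p,X_n)\to0$, and hence $Z\ge D(p,X_1)$. Cantelli's inequality gives the bound.

(b) Use the coordinates of Lemma 3. Let $\lambda_j\neq0$ be the eigenvalues of $\nabla^2f(0)$, with orthonormal eigenvectors $u_j$. Fix $0<\eta<1/\max_j|\lambda_j|$ and use (4) with
$$s_n=\min\{\eta/\gamma_n,\ \tau/\|\nabla f(X_n)\|\},$$
where the gradient norm is the original one. Then (1) holds.

The function $U(x)=\sum_j|\langle x,u_j\rangle|^{1/2}$ is subadditive, and $\|x\|^{1/2}\le U(x)\le d\|x\|^{1/2}$. By strict concavity of the square root,
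$$\mathbb E\,U\big((I-\eta\zeta\nabla^2f(0))x\big)\le\rho_0U(x),\qquad\rho_0=\max_j\tfrac12\Big(\sqrt{1+\eta\lambda_j}+\sqrt{1-\eta\lambda_j}\Big)<1.$$
When $s_n=\eta/\gamma_n$ and $X_n$ is near $0$, (2) gives
$$X_{n+1}=(I-\eta\zeta_n\nabla^2f(0))X_n+O(\gamma\|X_n\|)+o(\|X_n\|).$$
Fix $\rho\in(\rho_0,1)$. Choose first $\gamma$ and then $r$ small enough that $\|X_n\|\le r/n$ implies both $s_n=\eta/\gamma_n$ and $\mathbb E[U(X_{n+1})\mid\mathcal F_n]\le\rho U(X_n)$.

Let $T$ be the first $n$ with $\|X_n\|>r/n$. Then $\rho^{-(n\wedge T)}U(X_{n\wedge T})$ is a nonnegative supermartingale. On $\{T<\infty\}$ it reaches the level $a=\inf_n\rho^{-n}\sqrt{r/n}>0$. Therefore
$$\mathbb P(X_n\to p)\ge\mathbb P(T=\infty)\ge1-\frac{U(X_1)}{\rho a},$$
which tends to $1$ as $X_1\to p$. ∎
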